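# Min cut with few negative edges is circuit satisfiability with few inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks exactly how hard Min Cut (equivalently, Max Cut) is when only its negative edges are restricted. For weights written in binary, the instances with $k$ negative edges are polynomially equivalent to the satisfiability of Boolean circuits with $k$ inputs. Those whose negative edges have matching number $k$ are equivalent to circuits with $2k$ inputs. It follows that the logarithmic bound in the polynomial case of McCormick, Rao and Rinaldi can be raised by a computable, nondecreasing, unbounded factor if and only if FPT = W[P]. For weights $\pm1$ and a given node cover of the negative edges, formulas take the place of circuits, up to quasi-polynomial reductions. As one application, flow interdiction with binary-encoded capacities is W[P]-complete in the number of deleted edges.

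Let $G=(V,E,w)$ be an undirected graph with $n$ nodes and integer edge weights written in binary. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges joining $S$ to $V\setminus S$. *Min Cut* asks whether some cut weighs less than a given number. *Min Proper Cut* admits only nonempty cuts, and *Min s-t Cut* only cuts that separate two given nodes. The edges of negative weight form the *negative graph* $H$. We write $m(H)$ for its matching number and $c(H)$ for the size of its smallest node cover.

McCormick, Rao and Rinaldi [14] showed that these problems are polynomial when $m(H)=O(\log n)$, and strongly NP Hard when $m(H)$ may be as large as $n^{\varepsilon}$. Their algorithm tries every way of splitting a cover of $H$. They expected that no polynomial algorithm goes beyond $O(\log n)$, and left the range in between open.

Instead of asking on which side of the line these instances fall, we ask *what a negative edge can compute*. The answer is that it makes exactly one nondeterministic guess, which the positive edges can check by an arbitrary polynomial-time computation. Theorem 5 makes this precise with reductions in both directions. The instances in the gap are therefore complete for the classes of limited nondeterminism that go back to Kintala and Fischer [10]. As in [14], we restrict only $H$. The positive edges, and the nodes outside $H$, are arbitrary.

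Some lower bounds were available before. Boros and Gruber [3] write any explicitly given polynomial in $k$ binary variables as the minimum of a quadratic one with fewer than $k$ positive quadratic terms, which correspond to negative edges. Sonthalia, Seigal and Montúfar [16] study a similar enumeration for general set functions and give a lower bound in that setting. Under the Exponential Time Hypothesis (ETH) [8], padding sparse hard instances excludes polynomial algorithms above $O(\log n)$. None of this identifies the complexity of the problem. Moreover, refutations of ETH have recently been claimed (see the discussion in [11]). Our equivalences use no hypothesis.

The closest construction is the proof by Goldschlager, Shaw and Staples [6] that max flow is P-complete; see also [12]. We borrow its geometrically scaled weights. In [6] the flow value varies with the input of the circuit, and the answer is its last bit. Since we minimize over all inputs, we need a cut value that depends on nothing but the output.

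A *circuit* has gates with two inputs, each computing any Boolean function of them. Its size $N$ counts inputs and gates. It is a *formula* if each gate feeds at most one other gate. *Circuit Sat* asks whether some input gives output 1. Two problems are *equivalent* if there are many-one reductions in both directions whose running time is a polynomial independent of the parameter $k$. We take $k\ge2$, written in unary, and logarithms are to base 2.

## Min cut with oriented negative edges

Let $x$ be the incidence vector of $S$. An orientation $O$ of $H$ *fits* $S$ if none of its arcs enters $S$. Define
$$w_O(S)=\sum_{e\in\delta(S),\,w_e>0}w_e+\sum_{(u,v)\in O}w_{uv}(x_u-x_v).$$
This replaces the negative part of the objective by a linear upper bound, as in [15].

**Lemma 1.** *We have $w_O(S)\ge w(\delta(S))$, with equality when $O$ fits $S$. The function $w_O$ can be minimized by one max flow computation, even if some nodes are required to lie inside or outside $S$.*

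*Proof.* For $w_{uv}<0$ we have $w_{uv}(x_u-x_v)\ge w_{uv}|x_u-x_v|$, with equality unless $(u,v)$ enters $S$.

Add a new source and a new sink. A linear term $b_vx_v$ is represented by an edge of weight $b_v$ from $v$ to the sink. Merge each prescribed node with the source or the sink. Every negative edge now meets the source or the sink, and Theorem 1 of [14] reduces this case to max flow. □

Call a list of orientations *complete* if every $S$ is fitted by one of them. By Lemma 1, Min Cut and Min s-t Cut can be solved by running through a complete list. For Min Proper Cut we also try each edge $\{s,t\}$ with each orientation.

**Lemma 2.** *There is a complete list, whose $i$th member can be computed from $i$ in polynomial time, of length at most*

(a) *$2^k$, if a node cover of $H$ of size at most $k$ is given;*

(b) *$3^k$, if $m(H)\le k$ and a 3-coloring of $H$ is given;*

(c) *$4^k$, if $m(H)\le k$.*

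*Proof.* Let $U$ be a set of nodes. For each $T\subseteq U$, orient the edges meeting $U$ so that each has its tail in $T$ or its head in $U\setminus T$. None of these arcs enters a set $S$ with $S\cap U=T$. Hence a complete list for $H-U$ gives one for $H$ that is $2^{|U|}$ times as long. Taking for $U$ the given cover proves (a). Taking the nodes of a maximum matching proves (c).

For (b) we use the Tutte–Berge formula [13]. In polynomial time one can find a set $U$ such that
$$m(H)=|U|+\sum_i\lfloor h_i/2\rfloor,$$
where the $h_i$ are the numbers of nodes in the components of $H-U$. Complete lists for the components combine by taking their product. So it suffices to give a list of length at most $3^j$ for a component with $2j$ or $2j+1$ nodes.

The case $j=0$ is trivial. For $j=1$, orient the edges along each of the orders $123$, $231$ and $312$. Every subset of three nodes is an initial segment of one of these orders. For $j\ge2$, the two smallest color classes form a cover of size at most $\lfloor(4j+2)/3\rfloor$, and we apply (a). For $j=2$ this gives $8\le9$. For $j\ge3$ we have $2^{4j+2}\le27^j$. □

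## Circuits in positive graphs

It is convenient to describe graphs by quadratic polynomials. For a polynomial $Q$, let $\|Q\|$ be one plus the sum of the absolute values of its coefficients. The next lemma is the usual translation, arranged so that only $s$-$t$ cuts can be negative.

**Lemma 3.** *Let $Q(x)=a_0+\sum b_ux_u+\sum a_{uv}x_ux_v$ be a multilinear integer polynomial in $\nu\ge1$ binary variables. In polynomial time we can build a graph, with a node for each variable and two more nodes $s$ and $t$, such that:*

1. *if $s\in S$ and $t\notin S$, then $w(\delta(S))=2Q(x)$;*
2. *every cut that does not separate $s$ from $t$ has nonnegative weight;*
3. *the negative edges are $\{s,t\}$ and the pairs with $a_{uv}>0$.*

*The weights have magnitude $O(\nu\|Q\|)$.*

*Proof.* Put $M=2\|Q\|$ and
$$w_{uv}=-a_{uv},\qquad w_{su}=M,\qquad w_{ut}=M+2b_u+\sum_va_{uv},\qquad w_{st}=2a_0-\nu M.$$
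Property 3 follows from the choice of $M$. Property 1 follows by expanding $|x_u-x_v|=x_u+x_v-2x_ux_v$. If a nonempty set $S$ contains neither $s$ nor $t$, then $w(\delta(S))\ge M-\sum|a_{uv}|>0$, which gives property 2. □

The main step is that positive edges can evaluate any circuit, provided that the number of ones in its input is known.

**Lemma 4.** *Let $C$ be a circuit of size $N\ge2$ and depth $D$ with input set $Z$, and let $0\le r\le|Z|$. In polynomial time we can build a multilinear quadratic integer polynomial $q(z,y)$ such that*
$$\min_yq(z,y)=-C(z)\quad\text{for every } z\in\{0,1\}^Z\text{ with exactly } r\text{ ones},$$
*where $y$ ranges over binary vectors. All quadratic coefficients of $q$ are nonpositive, and no term contains two $z$ variables. Moreover $\|q\|\le N^{O(D+1)}$, and $\|q\|\le2^{O(D)}N^{O(1)}$ if $C$ is a formula.*

*Proof.* Each input or gate $a$ gets two variables $a^0$ and $a^1$. We intend $a^\alpha$ to be 1 exactly when $a$ has value $\alpha$. For an input $v$ we take $v^1=z_v$. The remaining variables make up $y$. They are divided into blocks, and each block has a penalty.

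The first block consists of the variables $v^0$ for $v\in Z$. Following Berkowitz [2], we compute these negations by counting. The penalty is
$$|Z|-r+\sum_{v\in Z}v^0\Bigl(2r-1-2\sum_{u\in Z\setminus\{v\}}z_u\Bigr).\tag{1}$$
When $z$ has $r$ ones, the factor in parentheses equals $2z_v-1$. So (1) is the number of variables $v^0$ that differ from $1-z_v$.

Next take the gates in topological order. A gate $g$ with inputs $a$ and $b$ gets two blocks. The first has four variables $p_{\alpha\beta}$, intended to indicate that $(a,b)=(\alpha,\beta)$. Its penalty is
$$1+\sum_{\alpha,\beta\in\{0,1\}}p_{\alpha\beta}\,(3-2a^\alpha-2b^\beta).\tag{2}$$
The second block is $\{g^0,g^1\}$, with penalty
$$1+\sum_{\gamma\in\{0,1\}}g^\gamma\Bigl(1-2\sum_{(\alpha,\beta):\,g(\alpha,\beta)=\gamma}p_{\alpha\beta}\Bigr).\tag{3}$$

Call a block *correct* if its variables have their intended values for the input $z$. Suppose all earlier blocks are correct. Then exactly one factor in parentheses in (2), or in (3), equals $-1$. It multiplies the variable that should be 1, and the other factors are at least 1. So, writing $e_i$ for the penalty of block $i$, we have in all three cases:

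($*$) *If the earlier blocks are correct, then $e_i=0$ when block $i$ is correct, and $e_i\ge1$ otherwise.*

The reason for having all four variables in (2) is that the minimum is then zero for all values of $a$ and $b$.

Say that a later block $j$ *reads* block $i$ if $e_j$ contains a variable of block $i$. Working backwards from the last block, define
$$\lambda_i=2+16\sum_{j\text{ reads }i}\lambda_j,\qquad q=\sum_i\lambda_ie_i-o^1,$$
where $o$ is the output of $C$. The quadratic terms of $q$ have the required form.

Fix $z$ with $r$ ones, and let $y$ minimize $q(z,y)$. Suppose that some block is not correct, and correct the first such block $i$. By ($*$), the term $\lambda_ie_i$ drops by at least $\lambda_i$. The other penalties that can change belong to blocks that read $i$. They have the form (2) or (3), so each changes by at most 16. The term $-o^1$ changes by at most 1. By the choice of $\lambda_i$, the value of $q$ strictly decreases, a contradiction. Hence all blocks are correct, and $q(z,y)=-C(z)$.

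Each block has at most $N$ readers, and a chain of readers has at most $2D$ steps. So $\lambda_i\le2(17N)^{2D}$. In a formula every block except the first has at most one reader, so $\lambda_i=O(N\cdot17^{2D})$. Since $\|e_i\|=O(N^2)$, the bounds on $\|q\|$ follow. □

## Negative clique min cut

Negative edges are now needed only to fix the number of ones in the input. Disjoint negative cliques do this, and they show that all three bounds of Lemma 2 are the right ones.

**Theorem 5.** *Each of the following restrictions of Min Cut is equivalent to Circuit Sat with at most $\ell$ inputs.*

(a) *$H$ has at most $k$ edges, with $\ell=k$. The same holds if instead a node cover of $H$ of size at most $k$ is given.*

(b) *$m(H)\le k$ and a 3-coloring of $H$ is given, with $\ell=\lceil k\log3\rceil$.*

(c) *$m(H)\le k$, with $\ell=2k$.*

*The same is true of Min Proper Cut and Min s-t Cut.*

*Proof.* Given a graph, consider the polynomial-time procedure that reads an index of $\ell$ bits, computes the corresponding orientation $O$ of Lemma 2, and compares the minimum of $w_O$ with the threshold. Indices beyond the end of the list are rejected. The standard simulation of polynomial time by circuits turns this procedure into the required instance of Circuit Sat.

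Conversely, let $C$ have $\ell$ inputs, which we read as an integer in $[0,2^\ell)$. Choose disjoint sets $Z_i$ and integers $r_i$ as in the table. Let $Z=\bigcup Z_i$, and call $z\in\{0,1\}^Z$ *legal* if it has $r_i$ ones in each $Z_i$.

| Case | Sets $Z_i$ | $r_i$ | Number $R$ of legal vectors | Bound on $2^\ell/R$ |
|---|---|---|---|---|
| (a) | $k-1$ pairs | $1$ | $2^{k-1}$ | $2$ |
| (b) | $k-1$ triples | $1$ | $3^{k-1}$ | $6$ |
| (c) | one set of size $2k-1$ | $k-1$ | $\binom{2k-1}{k-1}$ | $4k$ |

The lexicographic rank $\rho(z)\in[0,R)$ of a legal vector can be computed in polynomial time. So we can build a circuit of polynomial size that computes, for legal $z$,
$$C'(z)=\bigvee_{0\le j<\lceil2^\ell/R\rceil}C\bigl((\rho(z)+jR)\bmod2^\ell\bigr).$$
It accepts a legal vector if and only if $C$ is satisfiable.

Apply Lemma 4 to $C'$ with $r=\sum r_i$, and put
$$Q(z,y)=q(z,y)+\|q\|\sum_i\Bigl(\sum_{v\in Z_i}z_v-r_i\Bigr)^2,$$
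made multilinear by $z_v^2=z_v$. If $z$ is not legal, then $Q>0$. If $z$ is legal, then $\min_yQ=-C'(z)$. Hence the graph of Lemma 3 has an $s$-$t$ cut of weight $-2$ when $C$ is satisfiable, and has no negative cut otherwise.

Its negative graph consists of a clique on each $Z_i$ and the edge $\{s,t\}$. In case (a) this is a matching of $k$ edges. In case (b) it has an evident 3-coloring. In all three cases its matching number is $k$. □

By König's theorem, case (a) also describes the instances with $H$ bipartite and $m(H)\le k$. Thus one unit of matching number is worth two choices for bipartite $H$, three for 3-colored $H$, and four in general. Lemma 2 and Theorem 5 give:

**Corollary 6.** *Cases (a), (b) and (c) can be solved in time $2^k$, $3^k$ and $4^k$, respectively, times a polynomial in the input length. Any one of these bases can be lowered if and only if Circuit Sat with $\ell$ inputs can be solved in time $(2-\varepsilon)^\ell N^{O(1)}$ for some $\varepsilon>0$.*

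The hardness does not depend on our freedom to choose $H$.

**Corollary 7.** *Given a graph $H$ with no isolated nodes and $m(H)\ge2$, and a circuit with $m(H)$ inputs, we can build in polynomial time a Min Cut instance with the same answer whose negative graph is exactly $H$.*

*Proof.* Take the instance of case (a) with $k=m(H)$. Subdivide each positive edge, giving its weight to both halves. This preserves the minimum, and no positive edge now joins two original nodes. Multiply all weights by $h=|E(H)|$. Identify the negative edges with a maximum matching of $H$, and add the remaining nodes and edges of $H$, giving these edges weight $-1$. The minimum is at most $-2h$ if the circuit is satisfiable, and at least $-h$ otherwise. □

So each $H$ is worth at least $m(H)$ inputs and, given a smallest cover, at most $c(H)$. We do not know the exact value for every $H$. It is not a function of these two numbers as far as our bounds go: $k$ disjoint triangles and $K_{2k+1}$ share both, but they give cases (b) and (c).

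## Small weight min cut

The weights above are exponentially large. Their length corresponds to the depth of the circuit. Below, $L$ is the input length and *quasi-polynomial* means $2^{(\log L)^{O(1)}}$. We use the theorem of Fenner, Gurjar and Thierauf [4]: uniform circuits of quasi-polynomial size and polylogarithmic depth find a perfect matching in a bipartite graph, or report that there is none.

**Theorem 8.**

(a) *Circuit Sat with $k$ inputs, size $N$ and depth $D$ reduces in polynomial time to Min Cut with $k$ negative edges and weights of $O((D+1)\log N)$ bits.*

(b) *Min Cut with weights of $b$ bits and a given cover of $H$ of size $k$ reduces in quasi-polynomial time to Circuit Sat with $k$ inputs and depth $b(\log L)^{O(1)}$.*

(c) *Satisfiability of formulas with $k$ inputs reduces in polynomial time to Min Cut with weights $\pm1$ and a given cover of $H$ of size $k$. There is a quasi-polynomial reduction in the other direction.*

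*Proof.* (a) In case (a) of Theorem 5, the bits of $\rho(z)$ are entries of $z$. So $C'$ is the disjunction of two copies of $C$ with one input fixed. It has size $O(N)$ and depth $D+O(1)$, and Lemmas 3 and 4 bound the weights.

(b) The $k$ inputs select an orientation as in Lemma 2(a). The flow network of Lemma 1 has capacities of $O(b+\log n)$ bits, which can be computed in polylogarithmic depth. Find a max flow by scaling, revealing one bit of the capacities in each phase. After the previous flow is doubled, the additional flow in a phase is at most the number of arcs. We can therefore truncate the residual capacities at that number and split them into polynomially many unit arcs.

Each phase now reduces to bipartite matching, as in [9]. To look for a flow of value $r$, make a left and a right copy of each unit arc. Join the left copy of $a$ to its own right copy, and to the right copy of every arc leaving the head of $a$. Add $r$ left nodes, joined to the right copies of the arcs leaving the source. Add $r$ right nodes, joined to the left copies of the arcs entering the sink.

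A flow of value $r$ gives $r$ arc-disjoint paths, and hence a perfect matching. Conversely, in a perfect matching the arcs that are not matched to themselves carry a flow of value $r$. Trying all $r$ in parallel and applying [4], each phase takes polylogarithmic depth.

(c) By Spira's theorem [17], a formula can be rewritten in polynomial time as one of depth $O(\log N)$. The circuit $C'$ in (a) is then a formula of depth $O(\log N)$, so Lemmas 3 and 4 give polynomially bounded weights.

Now use the subdivision of De Simone reported in [14]. Replace each edge $\{u,v\}$ of weight $w$ by $|w|$ paths of length two. On each path the edge at $u$ has weight $\operatorname{sign}(w)$ and the edge at $v$ has weight 1. With the middle nodes placed optimally, these paths contribute $w|x_u-x_v|$. The $k$ negative edges become $k$ stars, whose centers form the cover.

For the other direction, apply (b) and unfold the circuit into a formula. □

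## The border line

Let $\iota$ be a nondecreasing function with positive integer values, and put $\kappa(n)=\iota(n)\lceil\log n\rceil$. Write *Min Cut*$[\kappa]$ for Min Cut on the graphs with $m(H)\le\kappa(n)$. Bounded $\iota$ gives the polynomial case of [14]. The class NP$[\kappa]$ consists of the languages accepted in polynomial time with $O(\kappa(L))$ nondeterministic bits on inputs of length $L$.

**Theorem 9.** *If $\iota(n)$ is computable in time polynomial in $n$, then Min Cut$[\kappa]$ is complete for* NP$[\kappa]$ *under polynomial-time many-one reductions. It remains complete when $H$ is a matching.*

*Proof.* The condition on $m(H)$ can be checked in polynomial time, and Lemma 2(c) needs at most $2\kappa(n)\le2\kappa(L)$ bits.

Conversely, an input of length $L\ge2$ for a language in NP$[\kappa]$ gives a circuit with $k=d\,\kappa(L)$ inputs, for some integer constant $d\ge2$. Theorem 5(a) gives a graph whose negative edges form a matching of size $k$. Add isolated nodes until $n\ge(2L)^d$. Then $\kappa(n)\ge k$. □

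For example, matching number $\lceil\log n\rceil^j$ gives a complete problem for the $j$th level of the hierarchy of [10].

*Weighted Circuit Sat* asks whether a circuit accepts an input with exactly $j$ ones. With parameter $j$ it is complete for the class W[P], and for formulas it is complete for W[SAT]; see [5]. Thus FPT = W[P] means that it can be solved in time $f(j)N^{O(1)}$ for a computable $f$. The passage between $j$ ones and $j\log N$ bits in the next proof is due to Abrahamson, Downey and Fellows [1].

**Theorem 10.** *Min Cut$[\kappa]$ has a polynomial algorithm for some computable, nondecreasing, unbounded $\iota$ if and only if* FPT = W[P]. *Such an algorithm for weights $\pm1$ alone implies* FPT = W[SAT].

*Proof.* Suppose that there is such an algorithm, and let $(C,j)$ be an instance of Weighted Circuit Sat of size $N$, with $2\le j\le N$. Build a circuit with $k=j\lceil\log N\rceil$ inputs that reads $j$ indices, checks that they name distinct inputs of $C$, and evaluates $C$ with exactly those inputs set to 1. Apply Theorem 5(a).

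Let $n_j$ be the least integer with $\iota(n_j)\ge j$, which is computable from $j$. Add isolated nodes until $n\ge\max(N,n_j)$. Then $k\le\kappa(n)$, so the algorithm decides $(C,j)$ in time $(N+n_j)^{O(1)}$. If $C$ is a formula, the new circuit can be written as a formula of polynomial size, and we use Theorem 8(c) in place of Theorem 5(a).

Conversely, suppose that Weighted Circuit Sat takes time $f(j)N^{O(1)}$, with $f$ computable and strictly increasing. Let $\iota(n)$ be the largest $j\ge1$ with $f(2j)\le n$, or 1 if there is none. This function is computable, nondecreasing and unbounded.

Given an instance of Min Cut$[\kappa]$, let $j$ be the least positive integer with $m(H)\le j\lceil\log n\rceil$, so that $j\le\iota(n)$. Theorem 5(c) gives a circuit whose inputs form $2j$ groups of $\lceil\log n\rceil$ bits. Replace each group by at most $2n$ new inputs, one for each of its values, and let the circuit check that exactly one input in each group is 1. This is an instance of Weighted Circuit Sat with parameter $2j$. It is solved in polynomial time, because $f(2j)\le\max(n,f(2))$. □

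The expectation expressed in [14], for computable bounds of this form, is therefore the same statement as FPT $\ne$ W[P].

## Applications

The first three applications are further forms of Theorem 5(a). The last one uses Lemma 4 directly. All weights are written in binary.

*1. Max Cut on nearly bipartite graphs.* Consider Max Cut with nonnegative weights, given $k$ edges whose removal leaves a bipartite graph. This problem is equivalent to Circuit Sat with $k$ inputs.

If $A$ is one side of the bipartition, substituting $S\triangle A$ for $S$ gives a Min Cut instance with at most $k$ negative edges. Conversely, take a Min Cut instance with $k$ negative edges. Change their signs, and replace each positive edge of weight $w$ by a path of two edges of weight $w$. With its middle node placed optimally, this path contributes $2w-w|x_u-x_v|$. Removing the $k$ special edges leaves a bipartite graph.

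*2. Cut domination and ratio cuts.* One application in [14] asks whether $p(\delta(S))\ge d(\delta(S))$ for all $S$, where $p,d\ge0$. Suppose that $d_e>p_e$ on at most $k$ edges. Then failure of this condition is equivalent to Circuit Sat with $k$ inputs.

For one direction take $w=p-d$. For the other, let $p$ and $d$ be the positive and negative parts of the weights in Theorem 5(a). In these instances $d$ has only $k$ nonzero entries. So the same equivalence holds for deciding whether a network with $k$ demand pairs has a cut whose ratio of capacity to demand is below 1.

*3. Separating $k$ pairs.* Another application in [14] requires the cut to separate each of $k$ given pairs. For nonnegative weights this too is equivalent to Circuit Sat with $k$ inputs.

One bit for each pair reduces the problem to max flow. Conversely, delete the $k$ negative edges in Theorem 5(a) and use their ends as the pairs. The feasible cuts are then the $s$-$t$ cuts with $z$ legal, and their weights have all changed by the same constant.

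*4. Flow interdiction.* We are given an undirected network with nonnegative capacities, possibly with parallel edges. We ask whether deleting at most $j$ edges can bring the maximum $s$-$t$ flow below a given value. W[1]-hardness results for edge interdiction problems appear in [7].

**Theorem 11.** *Flow interdiction with capacities written in binary is* W[P]-*complete with parameter $j$.*

*Proof.* We may assume that exactly $j$ edges are deleted. A circuit with one input for each edge can compute the remaining flow, which proves membership.

For hardness, let $(C,j)$ be an instance of Weighted Circuit Sat with input set $Z$ and $j\le|Z|$. Apply Lemma 4 with $r=j$, and then apply Lemma 3 to $q$. The only negative edge is $\{s,t\}$, of weight $-T$, say. Remove it, so that the $s$-$t$ cuts have weight $2q+T$. For each $v\in Z$ add one new edge $\{v,t\}$ of capacity $3T$ and two new edges $\{s,v\}$ of capacity $T$. Take the threshold to be $2T(|Z|-j)+T$.

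Suppose that $C$ accepts a vector $z$ with $j$ ones. Delete the new edges $\{v,t\}$ with $z_v=1$. The cut given by $z$ and an optimal $y$ then weighs 2 less than the threshold.

Conversely, suppose that after at most $j$ deletions some $s$-$t$ cut $\delta(S)$, with $s\in S$, is below the threshold. Let $d_v$ be the number of new edges deleted at $v\in Z$. The surviving new edges at $v$ contribute a multiple of $T$ that is at least $2T(1-d_v)$. Equality requires either $d_v=0$ and $v\notin S$, or $d_v=1$ and $v\in S$.

The old edges contribute a nonnegative amount. So equality must hold at every $v$, and $\sum d_v=j$. It follows that $|S\cap Z|=j$ and that no old edge was deleted. Then $2q+T<T$, and by Lemma 4 the circuit $C$ accepts the incidence vector of $S\cap Z$. □
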